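\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{The Regularity Threshold for Classifier Guidance:\\
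Half a Derivative in Space or a Quarter in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier-guided diffusion model uses the gradient of a classifier, while cross-entropy training controls only its values. Sahu, Banerjee and Wu asked for the precise conditions under which such training is enough, and proved a guarantee for classifiers with two controlled derivatives in space. We answer their question on the H\"older scale for the output of the guided reverse SDE.

Consider classifiers whose log-probabilities stay within a constant of the true ones and are $\alpha$-H\"older in time and $\beta$-H\"older in space. We prove that vanishing excess cross-entropy forces vanishing sampling error if and only if $\alpha>1/4$ or $\beta>1/2$. In particular, no modulus of continuity in space is needed. For $s=\max\{2\alpha,\beta\}\in(1/2,1)$, the worst total variation error at excess cross-entropy $\eps^2$ is $\eps^{2-1/s}$ up to logarithms, although the mean squared guidance error can be infinite in the limit. The upper bound is linear in the dimension and the squared radius of the data. For $s<1/2$, classifiers with arbitrarily small excess cross-entropy can make the sampler approximate any distribution. These statements hold for every compactly supported data distribution and every guidance strength $\gamma\ge1$. As an application, at $\gamma=1$ a classifier with no regularity bounds becomes a reliable guide after a floor is added to its output and it is interpolated between noise levels.
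\end{abstract}

\section{Introduction}

Score-based diffusion models generate data by running a noising process backward \cite{HJA20,SSK21}. Classifier guidance \cite{DN21} conditions such a model on a label $y$ by adding a multiple of $\nabla_x\log\hat p_t(y\mid x)$ to the drift, where $\hat p_t$ is a classifier for data at noise level $t$. Training makes the excess cross-entropy of $\hat p_t$ small. This is a statement about the values of the classifier, and the sampler uses only its gradient.

Sahu, Banerjee and Wu \cite{SBW26} studied this mismatch through the \emph{guidance error}, the mean squared error of the gradient. They showed that small, rapid oscillations in $x$ can make the guidance error explode at negligible cost in cross-entropy. They also showed that if the gradient and Laplacian of $\log\hat p_t$ are controlled, then excess cross-entropy $\eps^2$ gives guidance error $\widetilde O(d\eps)$. Girsanov's theorem turns this into a sampling error of order $\eps^{1/2}$ in total variation.

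The guidance error is only an upper bound for the quantity of interest. It measures the distance between two laws on paths, whereas the user sees only the endpoint. We therefore pose the two questions of \cite{SBW26} for the output distribution itself.
\begin{enumerate}
\item[Q1] How much regularity is necessary and sufficient for small excess cross-entropy to imply accurate samples?
\item[Q2] At each level of regularity, what is the worst sampling error?
\end{enumerate}

\subsection{Our contributions}

Let $\Err_{\alpha,\beta}(\eps)$ be the worst total variation error of the guided SDE over classifiers that have excess cross-entropy at most $\eps^2$, stay within a constant factor of the true posterior, and are $\alpha$-H\"older in time and $\beta$-H\"older in space (Section~\ref{sec:class}). Put $s=\max\{2\alpha,\beta\}<1$. We prove that
\begin{equation}\label{eq:summary}
\Err_{\alpha,\beta}(\eps)=
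\begin{cases}
1, & s<1/2,\\
\Theta(1), & s=1/2,\\
\widetilde\Theta\big(\eps^{2-1/s}\big), & 1/2<s<1.
\end{cases}
\end{equation}
Both the upper and the lower bounds hold for every data distribution with bounded support.

\paragraph{Below the threshold, cross-entropy says nothing about the output.}
If $\alpha<1/4$ and $\beta<1/2$, then every probability distribution is a weak limit of outputs of classifiers whose excess cross-entropy tends to zero (Theorem~\ref{thm:neg}). The cause is a travelling wave in the classifier error. The wave must oscillate in both space and time.

\paragraph{Regularity in either variable alone is enough.}
Our main result is the upper bound in Theorem~\ref{thm:main}. H\"older continuity of order above $1/4$ in the noise level suffices, with a bound that does not depend on any modulus of continuity in $x$. In particular, the static oscillations used in \cite{SBW26} to make the guidance error explode are harmless to the SDE (Remark~\ref{rem:source}). H\"older continuity of order above $1/2$ in $x$ also suffices, with no continuity in time.

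\paragraph{The rate is optimal.}
The exponent $2-1/s$ is attained (Theorem~\ref{thm:rate}). It exceeds the exponent $1/2$, previously known for twice differentiable classifiers, as soon as $\alpha>1/3$ or $\beta>2/3$. It tends to $1$ as $s\to1$.

\paragraph{Consequences for arbitrary classifiers and for DDPM.}
Regularity in time is easy to impose after training. Adding a floor and interpolating between noise levels gives a guarantee whose only quantitative hypothesis on the classifier is its cross-entropy (Corollary~\ref{cor:floor}). For the discretized sampler, spatial roughness affects the step size that is needed, but not the error bound that can be reached (Corollary~\ref{cor:ddpm}).

\subsection{Related work}

\paragraph{Guarantees for guided diffusion.}
The closest work is \cite{SBW26}, whose setting we use. Like the standard analyses of diffusion models \cite{CCL23,BDD24}, it bounds the sampling error by the mean squared error of the drift. Recent estimators of Doob's $h$-function obtain control of the gradient by adding a penalty to the training loss \cite{CDJ26,Suc26}. Khelifa, Turner and Venkataramanan \cite{KTV26} show that only the gradient component of a score error affects the output. The error of a classifier is entirely a gradient, so their bound coincides with Girsanov's here. None of these bounds is informative when the guidance error diverges.

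\paragraph{SDEs with distributional drift.}
The spatial exponent $1/2$ is familiar in this area. SDEs with drift of H\"older regularity above $-1/2$ are well posed \cite{FIR17,KP23}, and Kremp and Perkowski \cite{KP23} give a counterexample to uniqueness in the rougher regime. One can reach regularity above $-2/3$ if suitable iterated integrals of the drift are supplied \cite{DD16,CC18}; in dimension one, \cite{DD16} uses time regularity as one way to construct them. Rougher drifts can be treated if they are divergence free \cite{HZ23}, or gradients of time-independent potentials \cite{Mat94}. The spatial half of Theorem~\ref{thm:main} uses a paraproduct argument from this literature. What it adds is an $L^2$ hypothesis, the sharp rate and the dependence on dimension. The temporal half concerns time-dependent potentials with no spatial regularity at all. We know of no earlier result identifying its threshold $1/4$.

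\paragraph{Tools.}
That a travelling wave transports a Brownian particle is known as stochastic Stokes drift \cite{JL98}. We analyze it with perturbed test functions \cite{PSV77}. The upper bound uses Young's dyadic argument \cite{You36} and H\"older estimates for analytic semigroups of the kind found in \cite{Lun95}. We prove the versions we need.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Appendix~\ref{app:main} proves them from five lemmas, which are stated and proved in Appendix~\ref{app:lemmas}. The analytic core is Lemma~\ref{lem:block}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Gradients are taken in $x$. A distribution and its density share a symbol. The notation $\widetilde\Theta$ hides powers of $\log(1/\eps)$.

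\subsection{Diffusion models and classifier guidance}
Let $(X_{\rm data},Y)\sim P_{\rm data}$, where $X_{\rm data}\in\R^d$ satisfies $|X_{\rm data}|\le R$ and $Y$ takes finitely many values. Fix a label $y$ with $\pi=P_{\rm data}(y)\in(0,1)$. Put $\lambda_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Let $p_t$ be the law of $(\lambda_tX_{\rm data}+\sigma_tZ,\,Y)$, with $Z\sim\mathcal N(0,I_d)$ independent. We use $p_t$ for its marginals and conditionals as well.

Fix $T\ge1$, $\delta\in(0,1/2]$ and a guidance strength $\gamma\ge1$, and put $T_\delta=T-\delta$. The ideal and the learned guided processes on $[0,T_\delta]$ are
\begin{align}
\dd X_t&=\big\{X_t+2\nabla\log p_{T-t}(X_t)+2\gamma\nabla\log p_{T-t}(y\mid X_t)\big\}\dd t+\sqrt2\,\dd B_t,\label{eq:ideal}\\
\dd\hat X_t&=\big\{\hat X_t+2\nabla\log p_{T-t}(\hat X_t)+2\gamma\nabla\log\hat p_{T-t}(y\mid\hat X_t)\big\}\dd t+\sqrt2\,\dd B_t.\label{eq:learned}
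\end{align}
Their laws at time $t$ are $q_t$ and $\hat q_t$. As in \cite{SBW26}, the ideal process starts from $q_0(x)\propto p_T(x)p_T(y\mid x)^\gamma$. For $\gamma=1$ we have $q_t=p_{T-t}(\cdot\mid y)$. To isolate the effect of the classifier, \eqref{eq:learned} also starts from $q_0$ and uses the exact score. Section~\ref{sec:ddpm} removes both simplifications.

Throughout, $\log\hat p_t(y\mid x)$ is jointly Borel and locally Lipschitz in $x$, uniformly in $t\in[\delta,T]$. This covers ReLU networks. The assumption is qualitative: it gives \eqref{eq:learned} a unique weak solution up to explosion, and the Lipschitz constant appears in none of our bounds for the SDE. An exploding path is sent to a cemetery state and counts as error.

\subsection{Cross-entropy and regularity classes}\label{sec:class}
The excess cross-entropy, or conditional KL divergence, of a classifier is
\[
\cL(\hat p)=\sup_{t\in[\delta,T]}\E_{x\sim p_t}\big[\KL\big(p_t(\cdot\mid x)\,\|\,\hat p_t(\cdot\mid x)\big)\big].
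\]
For $\alpha\in[0,1/2)$ and $\beta\in[0,1)$, let $\cC_{\alpha,\beta}$ be the set of classifiers such that, whenever $|t-t'|\le1$ and $|x-x'|\le1$,
\begin{align*}
|\log\hat p_t(y\mid x)-\log p_t(y\mid x)|&\le M,\\
|\log\hat p_t(y\mid x)-\log\hat p_{t'}(y\mid x)|&\le K(1+|x|)\,|t-t'|^\alpha,\\
|\log\hat p_t(y\mid x)-\log\hat p_t(y\mid x')|&\le K\,|x-x'|^\beta.
\end{align*}
An exponent equal to zero imposes no continuity. By Lemma~\ref{lem:ideal}(a), the true posterior satisfies these conditions with a constant $K_0=O((1+R^2)\sigma_\delta^{-4})$. We fix any $M\ge1$ and $K\ge K_0+1$, and define
\[
\Err_{\alpha,\beta}(\eps)=\sup\big\{\TV(q_{T_\delta},\hat q_{T_\delta}):\ \hat p\in\cC_{\alpha,\beta},\ \cL(\hat p)\le\eps^2\big\}.
\]

\section{Main results}\label{sec:main}

\subsection{Cross-entropy does not control sampling at or below the threshold}

\begin{theorem}\label{thm:neg}
Let $s=\max\{2\alpha,\beta\}$.
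\begin{enumerate}[label=(\roman*)]
\item If $s=1/2$, then $\inf_{\eps>0}\Err_{\alpha,\beta}(\eps)>0$.
\item If $s<1/2$, then for every $\eps>0$ the set $\{\hat q_{T_\delta}:\hat p\in\cC_{\alpha,\beta},\ \cL(\hat p)\le\eps^2\}$ has every probability measure on $\R^d$ in its weak closure. In particular, $\Err_{\alpha,\beta}(\eps)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:neg}.\end{proof}

The classifiers in the proof are infinitely differentiable and converge uniformly to the true posterior. They are built from waves $a\sin(nx_1-n^2t)$. The gradient of such a wave acts on the sampler like a constant drift of size $a^2n/4$, while the relevant H\"older seminorms of the wave are of order $an^s$.

\subsection{Reliable guidance from regularity in time alone or in space alone}

\begin{theorem}\label{thm:main}
Let $s\in(1/2,1)$, $\eps\in(0,1/2]$ and $K,M\ge1$. Put
\[
L=1+R+\sqrt d+2\sqrt{\log(1/\eps)}.
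\]
Assume the following, where $x,x'$ range only over the ball of radius $L$.
\begin{enumerate}
\item $\cL(\hat p)\le\eps^2$.
\item $|\log\hat p_t(y\mid x)-\log p_t(y\mid x)|\le M$ for all $t$ and $x$.
\item At least one of these two conditions holds:
\begin{itemize}
\item[(T)] $|\log\hat p_t(y\mid x)-\log\hat p_{t'}(y\mid x)|\le K|t-t'|^{s/2}$ for all $x$ and all $|t-t'|\le1$;
\item[(S)] $|\log\hat p_t(y\mid x)-\log\hat p_t(y\mid x')|\le K|x-x'|^{s}$ for all $t$ and all $|x-x'|\le1$.
\end{itemize}
\end{enumerate}
Then, with a constant $C$ that depends only on $s$,
\begin{equation}\label{eq:main}
\sup_{t\le T_\delta}\TV(q_t,\hat q_t)\le e^{C\gamma M}\,\pi^{1-\gamma}\Big(L^2\Big(T+\frac1\delta\Big)+K^{2/s}T\Big)\Big(\frac{\eps}{\sqrt\pi}\Big)^{2-1/s}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Here is the reason for the exponent $1/4$. Dividing the density of the sampler by $w=(\hat p/p)^{2\gamma}$ turns the Fokker--Planck equation into one of the form $\partial_t(wz)=\nabla\cdot(w\nabla z)+\cdots$, in which $w$ is never differentiated in space. If $w$ is frozen in time, the spectral theorem solves this equation with no regularity in $x$ and no dependence on $d$. If $w$ has time regularity $\alpha$, so does $z$, and $\nabla z$ has time regularity $\alpha-1/2$. The product $w\nabla z$ is then controlled when $\alpha+(\alpha-1/2)>0$.

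\begin{remark}\label{rem:source}
Suppose that $p_t(y\mid x)$ is bounded away from $1$, and apply the perturbation of \cite[Theorem~3.1]{SBW26} at every noise level: $\hat p_t(y\mid x)=p_t(y\mid x)(1+a\sin nx_1)$. The excess cross-entropy is $O(a^2)$, and the guidance error is of order $a^2n^2$ for large $n$. Since $\hat p_t/p_t$ does not depend on $t$, condition (T) holds for every $s<1$ with $K$ independent of $n$. So the sampling error is at most $a^{1-o(1)}$, uniformly in $n$.
\end{remark}

Assumption 2 cannot simply be dropped, because a thin region of extremely small predicted probability acts as a wall.

\begin{proposition}\label{prop:wall}
There are a data distribution and smooth, time-independent classifiers $\hat p^{(n)}$ with $\cL(\hat p^{(n)})\to0$ whose sampling errors $\TV(q_{T_\delta},\hat q^{(n)}_{T_\delta})$ stay bounded away from zero.
\end{proposition}
\begin{proof}See Appendix~\ref{app:wall}.\end{proof}

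However, Assumptions 2 and 3 can both be enforced after training, without any smoothing in $x$.

\begin{corollary}\label{cor:floor}
Let $\gamma=1$, $\eps,\eta\in(0,1/2]$ and $\cL(\hat p)\le\eps^2$. Put $\ell_t(x)=\log(\hat p_t(y\mid x)+\eta)$.
\begin{enumerate}[label=(\roman*)]
\item If $\hat p$ satisfies (T) or (S), then \eqref{eq:learned} with $\ell_t$ in place of $\log\hat p_t(y\mid\cdot)$ satisfies, with $C=C(s)$,
\[
\TV\big(p_\delta(\cdot\mid y),\hat q_{T_\delta}\big)\le\frac{2\eta}{\pi}+\eta^{-C}\Big(L^2\Big(T+\frac1\delta\Big)+K^{2/s}T\Big)\Big(\frac\eps{\sqrt\pi}\Big)^{2-1/s}.
\]
\item There are numerical constants $c,C>0$ such that the following holds for every $\hat p$. Let $\iota=c\sqrt\eps\,\sigma_\delta^4/L^2$. Divide $[\delta,T]$ into equal intervals of length in $[\iota/2,\iota]$, and interpolate $\ell_t$ linearly in $t$ between their endpoints. Then \eqref{eq:learned} with this interpolant in place of $\log\hat p_t(y\mid\cdot)$ satisfies
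\[
\TV\big(p_\delta(\cdot\mid y),\hat q_{T_\delta}\big)\le\frac{2\eta}\pi+\eta^{-C}\,\frac{TL^2}{\sigma_\delta^4\sqrt\pi}\,\eps^{1/4}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:floor}.\end{proof}

In both cases, taking $\eta$ to be a small power of $\eps$ gives an error that vanishes polynomially in $\eps$.

\subsection{Rate optimality}

\begin{theorem}\label{thm:rate}
Let $s=\max\{2\alpha,\beta\}\in(1/2,1)$. There are $c,C>0$, depending on the setting of Section~\ref{sec:prelim} but not on $\eps$, such that for all small $\eps$,
\[
c\,\eps^{2-1/s}\le\Err_{\alpha,\beta}(\eps)\le C\,\eps^{2-1/s}\log^2(1/\eps).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Together with Theorem~\ref{thm:neg}, this proves \eqref{eq:summary}. The two kinds of regularity do not add up: only the larger of $2\alpha$ and $\beta$ affects the exponent. The optimality concerns $\eps$. We do not claim that the other factors in \eqref{eq:main} are sharp.

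\subsection{Implications for DDPM sampling}\label{sec:ddpm}

Let $\tau=T_\delta/N\le1$ and $t_k=k\tau$, and let $\hat S_k$ be an estimate of $\nabla\log p_{T-t_k}$. The guided DDPM sampler studied in \cite{SBW26} starts from $\xi_0\sim\mathcal N(0,I_d)$ and iterates
\[
\xi_{k+1}=e^\tau\xi_k+2(e^\tau-1)\big[\hat S_k(\xi_k)+\gamma\nabla\log\hat p_{T-t_k}(y\mid\xi_k)\big]+\sqrt{e^{2\tau}-1}\,Z_k,
\]
with independent standard Gaussian vectors $Z_k$.

\begin{corollary}\label{cor:ddpm}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $\Delta_{\rm cls}$ be the right side of \eqref{eq:main}. Suppose that $\nabla\log\hat p_t(y\mid x)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $(t,x)$. Suppose also that $|\hat S_k-\nabla\log p_{T-t_k}|\le\Gamma$ for all $k$, and that $\sum_{k<N}\tau\,\E_{p_{T-t_k}}|\hat S_k-\nabla\log p_{T-t_k}|^2\le\eps_{\rm score}^2$. Then
\[
\TV\big(q_{T_\delta},\mathrm{Law}(\xi_N)\big)\le\Delta_{\rm cls}+\Gamma\sqrt{T\Delta_{\rm cls}}+\pi^{-\gamma/2}\eps_{\rm score}+\TV\big(q_0,\mathcal N(0,I_d)\big)+\mathsf P\sqrt\tau,
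\]
where $\mathsf P$ is a polynomial in $\Lambda,\gamma,d,R,T,1/\delta$ and $\log(1/\pi)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:ddpm}.\end{proof}

One can take $\Gamma=2R/\sigma_\delta^2$ if the learned denoiser is clipped to the ball of radius $R$, and $\Gamma=0$ for the exact score. The initialization term decays exponentially in $T$ \cite[Appendix~B]{SBW26}. The constant $\Lambda$ may be arbitrarily large, and it appears only in the term that vanishes with the step size.

\section{Conclusion}

For the guided reverse SDE and classifiers within a constant factor of the truth, cross-entropy controls the output exactly when the classifier has more than half a derivative in space or more than a quarter of a derivative in time. The worst-case exponent is $2-1/s$. This describes a wide range in which the guidance error diverges and the samples are nevertheless correct. It also suggests regularizing a classifier in the noise level, which is one scalar variable, as an alternative to regularizing it in $x$.

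Our bounds are in total variation and are polynomial in $1/\delta$, whereas the bound of \cite{SBW26} for smooth classifiers is in KL divergence, is logarithmic in $1/\delta$, and does not need our Assumption 2. For rough classifiers, our results apply to DDPM only when the step size resolves the roughness. The sharp trade-off at a fixed step size, and the threshold for deterministic samplers, are not addressed here.

\appendix

\section{Proofs of the main results}\label{app:main}

In the appendices, $t\in[0,T_\delta]$ denotes reverse time. We abbreviate
\[
\vs_t=\sigma_{T-t},\qquad h_t=p_{T-t}(y\mid\cdot),\qquad\hat h_t=\hat p_{T-t}(y\mid\cdot),\qquad\rho_t=p_{T-t}(\cdot\mid y),
\]
and put $u=\log(\hat h/h)$ and $U=2\gamma u$. Let $b$ be the drift of \eqref{eq:ideal}, so that \eqref{eq:learned} has drift $b+\nabla U$. Since the data are bounded, $b$ is smooth and globally Lipschitz in $x$. Let $\cG=\partial_t+\Delta+b\cdot\nabla$.

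\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\paragraph{The classifiers.}
Let $U$ be a sum of waves as in \eqref{eq:wave}, with amplitude $a$ and frequency $n$. Set $\hat h=he^{U/(2\gamma)}$, and multiply the probabilities of all other labels by $(1-\hat h)/(1-h)$. On the compact support of the cutoffs, $h$ is bounded away from $0$ and $1$. So for small $a$ this is a classifier, and its conditional KL divergence at each point is at most $(\hat h-h)^2/(\hat h(1-\hat h))=O(a^2)$.

Increments of $U$ are $O(a\min\{1,n|x-x'|\})$ in space and $O(a\min\{1,n^2|t-t'|\})$ in time. Hence there are $c_1,C_1>0$, depending on the cutoffs but not on $a$ or $n$, such that for small $a$,
\begin{equation}\label{eq:member}
\cL(\hat p)\le C_1^2a^2,\qquad\text{and}\qquad\hat p\in\cC_{\alpha,\beta}\ \text{ whenever }\ an^s\le c_1.
\end{equation}

\paragraph{One wave.}
Fix a nonzero $\phi\in C_c^\infty(\R^d)$ with values in $[0,1]$, and let $F(t,x)=\E[\phi(X_{T_\delta})\mid X_t=x]$. This function is bounded and continuous, it is smooth for $0<t<T_\delta$, and $\cG F=0$. We have $\partial_1F>0$ somewhere, since otherwise $\phi$ would be nonincreasing in $x_1$. Choose a nonzero cutoff $\chi$ supported where $\partial_1F>0$, and take $U=a\chi\sin(nx_1-n^2t)$. Put $G=\frac14\chi^2\partial_1F\ge0$, and suppose $\nu=a^2n\le1$. Lemma~\ref{lem:wave} gives
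\[
\E\phi(\hat X_{T_\delta})-\E\phi(X_{T_\delta})=\nu\,\E\int_0^{T_\delta}G(t,\hat X_t)\,\dd t+O(a).
\]
Apply the lemma again to $\tilde F(t,x)=\E[\int_t^{T_\delta}G(r,X_r)\dd r\mid X_t=x]$, which satisfies $\cG\tilde F=-G$. This gives
\[
\E\int_0^{T_\delta}G(t,\hat X_t)\,\dd t=\E\int_0^{T_\delta}G(t,X_t)\,\dd t+O(\nu+a).
\]
The expectation on the right is a positive constant, because $q_t$ has a positive density. So there are $c_2,C_2,\nu_0>0$ such that
\begin{equation}\label{eq:lower}
\TV(q_{T_\delta},\hat q_{T_\delta})\ge c_2\nu-C_2a\qquad\text{whenever }\nu\le\nu_0.
\end{equation}
If $s=1/2$, fix $\nu=\min\{\nu_0,c_1^2\}$, take $n=\nu/a^2$ and let $a\to0$. Then \eqref{eq:member} and \eqref{eq:lower} prove (i).

\paragraph{Arbitrary outputs.}
Let $s<1/2$ and $\eps>0$, and let $\mathcal Q$ be the weak closure of the set in (ii). For a smooth vector field $V$ with compact support in $(0,T_\delta)\times\R^d$, let $q^V$ be the terminal law of the diffusion with drift $b+V$ started from $q_0$.

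First let $V$ have the form in \eqref{eq:wave}. Take $a=n^{-1/2}$, so that $\nu=1$ and $an^s\to0$. Apply Lemma~\ref{lem:wave} to the solution of $(\cG+V\cdot\nabla)F=0$ with terminal value any $\phi\in C_c^\infty$. It shows that $\hat q_{T_\delta}\to q^V$ weakly. By \eqref{eq:member}, $q^V\in\mathcal Q$.

Every $V$ is a uniform limit of fields of this form. Indeed, for its $i$th component use the two cutoffs $2g(V_i)$ and $2g(-V_i)$ with signs $+1$ and $-1$. Here $g$ is smooth, vanishes on a neighborhood of $(-\infty,0]$, and $g(r)^2$ is uniformly close to $\max\{r,0\}$. By Girsanov's theorem, $q^V\in\mathcal Q$ for every $V$.

Next, let $v$ be a smooth field with compact support in $(0,1)\times\R^d$, and let $\Phi$ be its flow from time $0$ to time $1$. Take $V(t,x)=\iota^{-1}v((t-T_\delta+\iota)/\iota,x)$. After rescaling the last interval of length $\iota$ to unit length, the process has drift $v+\iota b$ and noise $\sqrt{2\iota}\,\dd B$. Letting $\iota\to0$ gives $\Phi_\#q_{T_\delta}\in\mathcal Q$.

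These push-forwards are weakly dense. It suffices to approximate a finitely supported measure. Cover all but a small part of the mass of $q_{T_\delta}$ by finitely many disjoint closed cubes, each of small mass. Assign the cubes to the atoms so that the masses nearly match, in increasing order if $d=1$. A compactly supported smooth flow can shrink the cubes and then move each into a small ball around its atom. Thus $\mathcal Q$ contains every probability measure. It contains a point mass, and $q_{T_\delta}$ has a density, so $\Err_{\alpha,\beta}(\eps)=1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

Let $\Omega$ be the open ball of radius $L$, and put $\theta=2-1/s$.

\paragraph{From cross-entropy to $L^2$.}
Write the KL divergence between label distributions as $\sum_{y'}\big(p\log(p/\hat p)-p+\hat p\big)$. Each term is nonnegative. Keeping only $y'=y$ gives $\pi\int(e^{u_t}-1-u_t)\rho_t\le\eps^2$. Since $e^u-1-u\ge e^{-M}u^2/2$ for $|u|\le M$,
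\begin{equation}\label{eq:L2}
\int_\Omega u_t^2\,\rho_t\le2e^M\eps^2/\pi.
\end{equation}
This is the only use of Assumption 1, and an extra numerical factor in \eqref{eq:L2} would only change $C$. Put $\bar\eps=4\gamma e^{M/2}\eps/\sqrt\pi$. We may assume $\bar\eps<1$, since otherwise \eqref{eq:main} is trivial. Gaussian concentration and the choice of $L$ give
\begin{equation}\label{eq:tail}
\rho_t(\{|x|\ge L-1\})\le\eps^2.
\end{equation}

\paragraph{Time blocks.}
Let $c_0=e^{-C_0\gamma M}$, where $C_0$ is large and depends only on $s$. Define
\[
\tau(t)=c_0\min\{\vs_t^4/L^2,\,K^{-2/s}\},\qquad t_0=0,\qquad t_{k+1}=\min\{T_\delta,\,t_k+\tau(t_k)\}.
\]
The function $\tau$ is nonincreasing, and $\sigma_t^{-2}\le1+1/(2t)$. So the number of blocks is at most
\begin{equation}\label{eq:count}
1+\int_0^{T_\delta}\frac{\dd t}{\tau(t)}\le\frac C{c_0}\Big(L^2\Big(T+\frac1\delta\Big)+K^{2/s}T\Big).
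\end{equation}
Let $\hat P_k$ be the transition kernel of \eqref{eq:learned} from $t_k$ to $t_{k+1}$. Markov kernels contract total variation, so
\begin{equation}\label{eq:telescope}
\TV(q_{T_\delta},\hat q_{T_\delta})\le\sum_k\TV(q_{t_{k+1}},\,q_{t_k}\hat P_k).
\end{equation}
An earlier terminal time is treated in the same way, by shortening the last block.

\paragraph{One block.}
Fix $k$, and write $\tau=t_{k+1}-t_k$, $\vs=\vs_{t_k}$ and $m=\rho_{t_k}$. On the block, $\vs_t^2\ge\vs^2/2$. By Lemma~\ref{lem:ideal}(b), we also have $1/2\le\rho_t/m\le2$ on $\Omega$. Hence \eqref{eq:L2} gives $\norm{U_t}_{L^2(\Omega,m)}\le\bar\eps$.

Choose a smooth radial cutoff $\zeta$ with values in $[0,1]$ and compact support in $\Omega$, such that $\zeta=1$ for $|x|\le L-1$, $|\nabla\zeta|\le C$ and $|\Delta\zeta|\le CL$. The last bound is possible because $L-1\ge\sqrt d$. With $\varphi$ from Lemma~\ref{lem:ideal}(c), set
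\[
f_t=\frac{\pi^{\gamma-1}\zeta q_t}{2m}=\frac{\zeta\varphi_t\rho_t}{2m}\in[0,1],\qquad c=b-\nabla\log m.
\]
Write $\nabla^*J=-m^{-1}\nabla\cdot(mJ)$. The Fokker--Planck equation for $q$ becomes
\[
\partial_tf=-\nabla^*(\nabla f-cf)+g,\qquad g=\frac{\pi^{\gamma-1}}{2m}\big(q\,b\cdot\nabla\zeta-2\nabla\zeta\cdot\nabla q-q\Delta\zeta\big).
\]
By Lemma~\ref{lem:ideal}, each of $|c|$, $|\nabla f|$ and $|g|$ is at most $C\gamma L/\vs^2$ on $\Omega$. Also, $g$ vanishes for $|x|<L-1$.

Now change variables by $t=t_k+\tau\tilde t$ and $x=\sqrt\tau\,\tilde x$, and push the measure $m$ forward. This multiplies $c$ and $\nabla f$ by $\sqrt\tau$, and $g$ by $\tau$. All three are then at most $C\gamma\sqrt{c_0}$, and \eqref{eq:tail} gives $\norm{g_t}_{L^2(m)}\le\eps\le\bar\eps$. By Assumption 3 and Lemma~\ref{lem:ideal}(a), $U$ satisfies condition (T$'$) or (S$'$) of Lemma~\ref{lem:block} with constant $C\gamma(c_0^{s/2}+\sqrt{c_0})$. So for large $C_0$, Lemma~\ref{lem:block} applies with $2\gamma M$ and $\bar\eps$ in place of $M$ and $\eps$.

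Let $\hat fm$ be the law at time $t_{k+1}$ of \eqref{eq:learned}, started from $f_{t_k}m$ and killed on $\partial\Omega$. The measure $q_{t_k}\hat P_k$ dominates $2\pi^{1-\gamma}\hat fm$. Therefore
\begin{align*}
\TV(q_{t_{k+1}},q_{t_k}\hat P_k)&\le\int(1-\zeta)q_{t_{k+1}}+2\pi^{1-\gamma}\norm{f_{t_{k+1}}-\hat f}_{L^1(m)}\\
&\le\pi^{1-\gamma}\big(\eps^2+2e^{C\gamma M}\bar\eps^{\,\theta}\big).
\end{align*}
Inserting this and \eqref{eq:count} into \eqref{eq:telescope} proves \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:wall}}\label{app:wall}

Take $d=1$, $X_{\rm data}=0$ and a fair binary label. Then $h=1/2$, $q_t=\mathcal N(0,\vs_t^2)$, and $b=(1-2\vs_t^{-2})x$ points toward the origin. Let $\chi$ be smooth with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$. For small $\iota>0$, take $u(x)=-\iota^{-1/2}\chi((|x|-1)/\iota)$. The conditional KL divergence at $x$ is at most $|u(x)|$, so $\cL(\hat p)=O(\sqrt\iota)$.

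The process $(|\hat X_t|-2)_+^2-2t$ is a supermartingale. So the probability that $|\hat X|$ reaches a level $r_0$ by time $T_\delta$ tends to $0$ as $r_0\to\infty$, uniformly in $\iota$. Fix $r_0>2$, let $\Lambda$ bound $|b|$ on $[0,r_0]$, and define $\psi(x)=\int_x^{r_0}e^{-U(r)+\Lambda r}\dd r$ there. Then
\[
\psi''+(b+U')\psi'=(b+\Lambda)\psi'\le0.
\]
The function $\psi$ is bounded on $[1+\iota,r_0]$ uniformly in $\iota$, while $\psi(1-\iota)\ge\iota e^{2\gamma/\sqrt\iota}\to\infty$. By optional stopping, the probability of going from $[1+\iota,r_0]$ to $1-\iota$ before reaching $r_0$ tends to zero. The same holds on the negative half-line. Thus
\[
\limsup_{\iota\to0}\hat q_{T_\delta}(\{|x|<1-\iota\})\le q_0([-1,1])<q_{T_\delta}([-1,1]).\tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:floor}}\label{app:floor}

Overwrite the label by $y$ with probability $\eta/(1+\eta)$, independently of everything else, and apply the same channel to the classifier. The new posterior and classifier for $y$ are $h^\eta=(h+\eta)/(1+\eta)$ and $\hat h^\eta=(\hat h+\eta)/(1+\eta)$. Both have logarithm in $[-M,0]$, where $M=\log(2/\eta)$. The prior of $y$ increases, and by data processing the excess cross-entropy does not.

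At each noise level, the new conditional law given $y$ is within $\eta/\pi$ of the old one in total variation. We pay this once for the initial law and once for the target. Since $r\mapsto\log(e^r+\eta)$ is $1$-Lipschitz, conditions (T) and (S) are preserved. Theorem~\ref{thm:main} now gives (i).

For (ii), the interpolant of $\log\hat h^\eta$ takes values in $[-M,0]$. Its time increments are at most $M\min\{1,2|t-t'|/\iota\}$. So (T) holds with $K^{2/s}=2M^{2/s}/\iota$. Its difference from $\log h^\eta$ is the sum of two terms.
\begin{itemize}
\item The first is the interpolant of $\log(\hat h^\eta/h^\eta)$. By Lemma~\ref{lem:ideal}(b) for the new label, the conditional density changes on $\Omega$ by at most a factor $2$ within a grid interval. So this term obeys \eqref{eq:L2} up to a factor $2$.
\item The second is the interpolation error of $\log h^\eta$. By Lemma~\ref{lem:ideal}(b), it is at most $C\iota^2L^4\sigma_\delta^{-8}\le\eps$ on $\Omega$, if $c$ is small.
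\end{itemize}
Thus \eqref{eq:L2} holds up to a numerical factor, and the proof of Theorem~\ref{thm:main} applies. Take $s=4/5$, so that $2-1/s=3/4$. Since $1/\iota$ is a numerical multiple of $\eps^{-1/2}L^2\sigma_\delta^{-4}$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

For the upper bound, apply Theorem~\ref{thm:main} with $K(1+L)$ in place of $K$. Use (T) if $s=2\alpha$ and (S) if $s=\beta$. Since $2/s<4$, the prefactor in \eqref{eq:main} is $O(L^4)=O(\log^2(1/\eps))$.

For the lower bound, take the single wave of Appendix~\ref{app:neg} with $a=\eps/C_1$ and $n=(c_1/a)^{1/s}$. The derivations of \eqref{eq:member} and \eqref{eq:lower} are valid for every $s$. By \eqref{eq:member}, the classifier is admissible. We have $\nu=c_1^{1/s}a^{2-1/s}$, and $1/2<s<1$ gives $\nu\to0$ and $a/\nu\to0$. So \eqref{eq:lower} gives an error of at least $c_2\nu/2$ for small $\eps$. \qed

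\subsection{Proof of Corollary~\ref{cor:ddpm}}\label{app:ddpm}

Starting DDPM from $q_0$ changes its output by at most $\TV(q_0,\mathcal N(0,I_d))$. Put $G_t=\nabla\log p_{T-t}+\gamma\nabla\log\hat h_t$ and $E_k=\hat S_k-\nabla\log p_{T-t_k}$. On $[t_k,t_{k+1}]$, DDPM solves exactly the SDE with drift $x+2(G_{t_k}+E_k)(\xi_k)$. All drifts have linear growth, so Girsanov's theorem applies. It bounds the KL divergence from the law of $\hat X$ to that of this process by
\[
2\sum_k\int_{t_k}^{t_{k+1}}\E\big|G_t(\hat X_t)-G_{t_k}(\hat X_{t_k})\big|^2\dd t+2\sum_k\tau\,\E_{\hat q_{t_k}}|E_k|^2.
\]
Lemma~\ref{lem:ideal}(c) gives $q_t\le\pi^{-\gamma}p_{T-t}$. By Theorem~\ref{thm:main}, the second term is therefore at most $2(\pi^{-\gamma}\eps_{\rm score}^2+T\Gamma^2\Delta_{\rm cls})$.

For the first term, let $\mathsf P$ denote polynomials as in the statement. Differentiating the posterior formula in the proof of Lemma~\ref{lem:ideal} gives
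\[
|G_t(x)-G_{t'}(x')|\le\mathsf P\big(|x-x'|+(1+|x|)|t-t'|\big).
\]
From $q_0\le\pi^{-\gamma}p_T$ and Gaussian concentration, $\E|\hat X_0|^2\le C(R^2+d+\gamma\log(1/\pi))$. The drift of $\hat X$ is $-(2\vs_t^{-2}-1)x$ plus a field bounded by $\mathsf P$. Hence $\E|\hat X_t|^2\le\mathsf P$ and $\E|\hat X_t-\hat X_{t_k}|^2\le\mathsf P\tau$. So the first term is at most $\mathsf P\tau$. Pinsker's inequality, Theorem~\ref{thm:main} and the triangle inequality finish the proof. \qed

\section{Supporting lemmas}\label{app:lemmas}

The first lemma collects bounds for the ideal model. The gradient bound in (a), and a path-space form of the representation behind (c), are in \cite{SBW26}.

\begin{lemma}\label{lem:ideal}
The following hold with a numerical constant $C$.
\begin{enumerate}[label=(\alph*)]
\item $|\nabla\log h_t|\le2R\vs_t^{-2}$ and $|\partial_t\log h_t(x)|\le C(R|x|+R^2)\vs_t^{-4}$.
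\item If $L\ge1+R+\sqrt d$ and $|x|\le L$, then
\[
|\nabla\log\rho_t|+|b_t|\le C\gamma L\vs_t^{-2},\qquad|\partial_t\log\rho_t|\le CL^2\vs_t^{-4},\qquad|\partial_t^2\log h_t|\le CL^4\vs_t^{-8}.
\]
\item $q_t=\pi^{1-\gamma}\varphi_t\rho_t$, where $\varphi$ is smooth, $0<\varphi\le1$ and $|\nabla\varphi_t|\le C\gamma(1+R)\vs_t^{-2}$.
\end{enumerate}
\end{lemma}

The next three lemmas share the following setting. Fix $s\in(1/2,1)$, $M\ge1$ and $\eps\in(0,1)$. From now on $\alpha=s/2\in(1/4,1/2)$, and $\theta=2-1/s$. The symbol $\lesssim$ hides a factor $e^{CM}$, where $C$ depends only on $s$.

Let $\Omega\subset\R^d$ be any open ball, and let $m$ be a smooth positive function on $\overline\Omega$ with $\int_\Omega m\le1$. Write $\norm\cdot$ for the norm of $L^2(\Omega,m)$, and $\nabla^*J=-m^{-1}\nabla\cdot(mJ)$. No constant depends on $d$, $\Omega$ or $m$. We measure regularity with the modulus
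\[
\mu(r)=\min\big\{r^\alpha,\ \eps(r/r_*)^{\alpha_0}\big\}+\eps^\theta r^\alpha,\qquad r_*=\eps^{1/\alpha},\qquad\alpha_0=\tfrac12\big(\tfrac12-\alpha\big).
\]
The first term accounts for the oscillation of the classifier error. The second accounts for the Stokes drift that this oscillation can create.

\begin{lemma}\label{lem:mu}
The function $\mu$ is increasing, $\mu(2r)\le2\mu(r)$, and $\mu(1)\le2\eps^\theta$. For $r\in(0,1]$ and $r_k=2^{-k}r$,
\begin{gather}
\min\{\eps,r^\alpha\}+\eps\sqrt r+\mu(1)r^\alpha\lesssim\mu(r),\label{eq:mu1}\\
\int_0^r\frac{\mu(v)}v\,\dd v+\sqrt r\int_r^\infty\frac{\mu(v)}{v^{3/2}}\,\dd v\lesssim\mu(r),\label{eq:mu2}\\
\sum_{k\ge0}r_k^{\alpha-1/2}\mu(r_k)\lesssim\frac{\mu(r)}{\sqrt r}.\label{eq:mu3}
\end{gather}
\end{lemma}

For a function $A$ and a vector field $J$ depending on $t\in[0,1]$, define
\[
[A,J]=\sup_{0\le t'<t\le1}\frac1{\mu(t-t')}\Big(\norm{A_t-A_{t'}}+\frac1{\sqrt{t-t'}}\Big\|\int_{t'}^tJ_v\,\dd v\Big\|\Big).
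\]

\begin{lemma}[Frozen coefficient]\label{lem:frozen}
Let $w$ be a function of $x$ alone with $e^{-M}\le w\le e^M$. Let $z\in C^1([0,1];H_0^1(\Omega))$, $A\in C^1([0,1];L^2)$ and $J\in C([0,1];L^2)$ satisfy $z_0=A_0=0$ and, weakly,
\[
\partial_t(wz+A)=-\nabla^*(w\nabla z+J).
\]
Then $[z,\nabla z]\lesssim[A,J]$.
\end{lemma}

\begin{lemma}[Stability on one block]\label{lem:block}
There is $\kappa=e^{-CM}$, with $C$ depending only on $s$, for which the following holds. Let $c$, $f$ and $g$ be smooth on $[0,1]\times\overline\Omega$, with $f$ and $g$ vanishing outside a compact subset of $\Omega$, and suppose that
\[
\partial_tf=-\nabla^*(\nabla f-cf)+g,\qquad0\le f\le1,\qquad|\nabla f|\le1,\qquad|c|\le\kappa,\qquad\sup_t\norm{g_t}\le\eps.
\]
Let $U$ be Borel and Lipschitz in $x$ uniformly in $t$, with $|U|\le M$ and $\sup_t\norm{U_t}\le\eps$. Assume one of
\begin{itemize}
\item[(T$'$)] $|U_t(x)-U_{t'}(x)|\le\kappa|t-t'|^{\alpha}$ for all $t,t',x$;
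\item[(S$'$)] $|U_t(x)-U_t(x')|\le\kappa|x-x'|^{2\alpha}$ for all $t$ and all $|x-x'|\le1$.
\end{itemize}
Let $\hat f_tm$ be the law of the diffusion with generator $\Delta+(c+\nabla\log m+\nabla U)\cdot\nabla$, started from $f_0m$ and killed on $\partial\Omega$. Then $\norm{\hat f_1-f_1}_{L^1(m)}\lesssim\eps^\theta$.
\end{lemma}

The last lemma is used for the lower bounds. Take finitely many cutoffs $\chi_j\in C_c^\infty((0,T_\delta)\times\R^d)$, coordinates $i_j\in\{1,\dots,d\}$ and signs $\omega_j\in\{\pm1\}$. Assume that $\chi_j$ and $\chi_k$ have disjoint supports whenever $j\ne k$ and $i_j=i_k$. With $\mathbf e_i$ the standard basis, define
\begin{equation}\label{eq:wave}
U=a\sum_j\chi_j\sin\xi_j,\qquad\xi_j=nx_{i_j}-\omega_jn^2t,\qquad V=\frac14\sum_j\omega_j\chi_j^2\,\mathbf e_{i_j}.
\end{equation}

\begin{lemma}[Stokes drift]\label{lem:wave}
Let $0<a\le1\le n$ and $\nu=a^2n\le1$, and let $\hat X$ have drift $b+\nabla U$. Let $F$ be bounded and continuous on $[0,T_\delta]\times\R^d$ and smooth in the interior, with $\cG F$ bounded. Then
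\[
\E F(T_\delta,\hat X_{T_\delta})-\E F(0,\hat X_0)=\E\int_0^{T_\delta}(\cG F+\nu V\cdot\nabla F)(t,\hat X_t)\,\dd t+O(a),
\]
where the implied constant does not depend on $a$ or $n$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:ideal}}

Write $\lambda=\lambda_{T-t}$ and $\vs=\vs_t$, and let $\Xi=(\lambda\,x\cdot x_0-\lambda^2|x_0|^2/2)/\vs^2$. Then
\[
\rho_t(x)=\mathcal N(0,\vs^2I_d)(x)\int e^{\Xi}\,P_{\rm data}(\dd x_0\mid y).
\]
The same formula without conditioning gives $p_{T-t}$, and $h_t=\pi\rho_t/p_{T-t}$. A first derivative of $\log\int e^\Xi$ is the posterior mean of the corresponding derivative of $\Xi$. The second time derivative is $\E\,\partial_t^2\Xi+\mathrm{Var}(\partial_t\Xi)$ under the posterior. For $|x_0|\le R$,
\[
|\nabla\Xi|\le R\vs^{-2},\qquad|\partial_t\Xi|\le C(R|x|+R^2)\vs^{-4},\qquad|\partial_t^2\Xi|\le C(R|x|+R^2)\vs^{-6}.
\]
The logarithm of the Gaussian factor has gradient $-x\vs^{-2}$, and its time derivative is at most $d\vs^{-2}+|x|^2\vs^{-4}$ in absolute value. This proves (a) and (b).

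For (c), let $\cA=\Delta-x\cdot\nabla$, $p=p_{T-t}$ and $G=\nabla\log h$. A density $\Phi p$ solves the Fokker--Planck equation of \eqref{eq:ideal} exactly when
\[
(\partial_t-\cA)\Phi=-2\gamma\,p^{-1}\nabla\cdot(p\,\Phi\,G).
\]
The function $h$ solves this equation with $\gamma=1$. Substituting $\Phi=h^\gamma\psi$ therefore reduces it to
\[
\partial_t\psi=\cA\psi-W\psi,\qquad W=\gamma(\gamma-1)|G|^2\ge0.
\]
Let $\psi$ be the Feynman--Kac solution with $\psi_0=1$. It is smooth, and $0<\psi\le1$. By uniqueness for the Fokker--Planck equation with Lipschitz drift, $q_t=p\,h_t^\gamma\psi_t/Z$, where $Z=\E_{p_T}h_0^\gamma\ge\pi^\gamma$ by Jensen's inequality. So we may take $\varphi=\pi^\gamma Z^{-1}h^{\gamma-1}\psi$.

It remains to bound $\nabla\psi$. We have $|\nabla e^{r\cA}\phi|\le r^{-1/2}\sup|\phi|$ for bounded $\phi$. Let $r_0=\min\{t,\vs_t^4/(\gamma(1+R))^2\}$, and write
\[
\psi_t=e^{r_0\cA}\psi_{t-r_0}-\int_0^{r_0}e^{r\cA}(W\psi)_{t-r}\,\dd r.
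\]
The first term is constant if $r_0=t$, and otherwise has gradient at most $r_0^{-1/2}$. Since $W_{t-r}\le4\gamma^2R^2\vs_t^{-4}$, the second has gradient at most $8\gamma^2R^2\vs_t^{-4}\sqrt{r_0}$. Both bounds are $O(\gamma(1+R)\vs_t^{-2})$. \qed

\subsection{Proof of Lemma~\ref{lem:mu}}

We have $0<\alpha_0<\alpha<1/2$. The ratio $\mu(r)/r^{\alpha_0}$ is nondecreasing and $\mu(r)/r^\alpha$ is nonincreasing. This gives monotonicity, doubling, \eqref{eq:mu2}, and $\mu(1)r^\alpha\le\mu(r)$ for $r\le1$.

The minimum in the definition of $\mu$ equals $r^\alpha$ for $r\le r_*$, and equals $\eps(r/r_*)^{\alpha_0}\ge\eps$ for $r\ge r_*$. Also $\eps\sqrt r\le\eps^\theta r^\alpha$. This proves \eqref{eq:mu1}. Since $1-\alpha_0/\alpha\ge\theta$, we get $\mu(1)=\eps^{1-\alpha_0/\alpha}+\eps^\theta\le2\eps^\theta$.

For \eqref{eq:mu3}, we use $2\alpha-1/2>0$. This is where the threshold enters. If $r\le r_*$, the sum is $\lesssim r^{2\alpha-1/2}\le r^{\alpha-1/2}\le\mu(r)/\sqrt r$. Suppose $r>r_*$. The terms coming from the minimum are proportional to $r_k^{2\alpha-1/2}$ for $r_k\le r_*$, and to $r_k^{\alpha+\alpha_0-1/2}$ for $r_k\ge r_*$. The latter exponent is negative. So these terms decay geometrically on both sides of $r_*$, and their sum is $\lesssim r_*^{2\alpha-1/2}=\eps^\theta$. The remaining terms also sum to $\lesssim\eps^\theta$. Finally, $\eps^\theta\le\eps^\theta r^{\alpha-1/2}\le\mu(r)/\sqrt r$. \qed

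\subsection{Proof of Lemma~\ref{lem:frozen}}

By linearity, assume $[A,J]\le1$. We work in $L^2(wm)$, whose norm is equivalent to $\norm\cdot$ up to a factor $e^{M/2}$. Let $D=w^{-1}\nabla^*w\nabla$ with Dirichlet boundary conditions, defined through its quadratic form. It is positive and self-adjoint with discrete spectrum. Moreover, $\norm{D^{1/2}\phi}=\norm{\nabla\phi}$ for $\phi\in H_0^1$, and $\norm{D^je^{-vD}}\le v^{-j}$ for $0\le j\le2$.

By the Riesz theorem, there is a linear operator $\mathcal S$ with $\norm{\mathcal S}\lesssim1$ such that $-\int J\cdot\nabla\phi\,m=\langle\mathcal SJ,D^{1/2}\phi\rangle$ for $\phi\in H_0^1$. Put $A_1=-A/w$ and $A_2(t)=\mathcal S\int_0^tJ$, both extended by zero to negative times. Then
\[
z'+Dz=A_1'+D^{1/2}A_2'.
\]
The increments $\delta_vA_i=A_i(t)-A_i(t-v)$ satisfy $\norm{\delta_vA_1}\lesssim\mu(v)$ and $\norm{\delta_vA_2}\lesssim\sqrt v\,\mu(v)$ for all $v>0$. Solving the equation on each eigenspace of $D$ gives
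\begin{align*}
z_t&=\int_0^\infty De^{-vD}\delta_vA_1\,\dd v+\int_0^\infty D^{3/2}e^{-vD}\delta_vA_2\,\dd v,\\
D^{1/2}\int_0^tz&=\int_0^tD^{1/2}e^{-vD}A_1(t-v)\,\dd v+A_2(t)-\int_0^\infty De^{-vD}\delta_vA_2\,\dd v.
\end{align*}
For $v>t$ we have $\delta_vA_i=A_i(t)$, and $\int_t^\infty De^{-vD}\dd v=e^{-tD}$. For $v<t$ we use the bounds on increments and \eqref{eq:mu2}. This yields
\begin{equation}\label{eq:start}
\norm{z_t}+t^{-1/2}\Big\|D^{1/2}\int_0^tz\Big\|\lesssim\mu(t).
\end{equation}
The first formula and \eqref{eq:mu2} also give, for $0<r\le1$,
\begin{equation}\label{eq:smooth}
\norm{D^{1/2}e^{-rD}z_t}\lesssim\int_0^\infty\frac{\mu(v)}{(v+r)^{3/2}}\,\dd v\lesssim\frac{\mu(r)}{\sqrt r},\qquad\text{and hence}\qquad\norm{De^{-rD}z_t}\lesssim\frac{\mu(r)}r.
\end{equation}

Now let $t'<t$ and $r=t-t'$. If $t'\le r$, the required bound follows from \eqref{eq:start} at $t'$ and at $t\le2r$. Otherwise put $t_0=t'-r$, and write $z_v=e^{-(v-t_0)D}z_{t_0}+\tilde z_v$ for $v\ge t_0$. The function $\tilde z$ solves the same equation with zero data at $t_0$, with $A_i-A_i(t_0)$ in place of $A_i$. So \eqref{eq:start} bounds its contribution. For $v\in[t',t]$, \eqref{eq:smooth} shows that the first term has time derivative $\lesssim\mu(r)/r$ and gradient $\lesssim\mu(r)/\sqrt r$. Integrating over $[t',t]$ finishes the proof. \qed

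\subsection{Proof of Lemma~\ref{lem:block}}

\paragraph{Reductions.}
We may assume that $U$ is smooth. Indeed, extend it by nearest-point projection onto $[0,1]\times\overline\Omega$ and mollify. This preserves $|U|\le M$, (T$'$) and (S$'$). The bound on $\sup_t\norm{U_t}$ becomes $\eps+o(1)$, because spatial mollification converges uniformly and $m$ does not depend on $t$. The gradients converge boundedly and almost everywhere. By Girsanov's theorem, the killed laws then converge in total variation.

Let $\tilde f$ solve the Dirichlet problem
\begin{equation}\label{eq:tilde}
\partial_t\tilde f=-\nabla^*\big(\nabla\tilde f-(c+\nabla U)\tilde f\big)+g,
\end{equation}
with $\tilde f_0=e^{U_0}f_0$ in case (T$'$) and $\tilde f_0=f_0$ in case (S$'$). The data vanish near $\partial\Omega$, so $\tilde f$ is smooth on $[0,1]\times\overline\Omega$. The function $\hat f$ solves \eqref{eq:tilde} without $g$, and the killed evolution contracts $L^1(m)$. Hence $\norm{\tilde f_1-\hat f_1}_{L^1(m)}\lesssim\eps$. It remains to prove $\norm{\tilde f_1-f_1}\lesssim\eps^\theta$.

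\paragraph{Case (T$'$).}
Let $w=e^U$, so that $\norm{w_t-1}\lesssim\eps$ and $|w_t-w_{t'}|\lesssim\kappa|t-t'|^\alpha$. Put $z=\tilde f/w-f$. Then $z_0=0$, and $z$ vanishes on $\partial\Omega$. We have $\nabla\tilde f-\tilde f\nabla U=w\nabla(z+f)$. So subtracting the equation for $f$ from \eqref{eq:tilde} gives
\[
\partial_t(w_0z+A)=-\nabla^*(w_0\nabla z+J),
\]
where
\begin{align*}
A&=(w-w_0)z+(w-1)f-(w_0-1)f_0,\\
J&=(w-w_0)\nabla z-wcz+(w-1)(\nabla f-cf).
\end{align*}
Let $Q=[z,\nabla z]$. It is finite, because $z$ is smooth and $\mu(r)\ge\eps^\theta\sqrt r$ for $r\le1$. Note that $\norm{z_t}\le Q\mu(1)$. We claim that
\begin{equation}\label{eq:claim}
[A,J]\lesssim1+\kappa Q.
\end{equation}
Fix $t'<t$ and $r=t-t'$.

We start with $A$. Test the equation for $f$ against $f_t-f_{t'}$ and integrate over $[t',t]$. This gives $\norm{f_t-f_{t'}}^2\le5r$. So the increment of $(w-1)f$ is $\lesssim\min\{\eps,r^\alpha\}$. The increment of $(w-w_0)z$ is $\lesssim\kappa Q\mu(r)+\kappa r^\alpha Q\mu(1)$. By \eqref{eq:mu1}, $\norm{A_t-A_{t'}}\lesssim(1+\kappa Q)\mu(r)$.

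The integral over $[t',t]$ of the last two terms of $J$ is $\lesssim r(\kappa Q\mu(1)+\eps)$. By \eqref{eq:mu1}, this is $\lesssim(1+\kappa Q)\sqrt r\,\mu(r)$.

For the first term of $J$, split $[t',t]$ into $2^k$ intervals $I$ of length $r_k=2^{-k}r$, and let
\[
S_k=\sum_I(w_{\min I}-w_0)\int_I\nabla z.
\]
Then $S_k\to\int_{t'}^t(w-w_0)\nabla z$, and $\norm{S_0}\lesssim\kappa Q\sqrt r\,\mu(r)$. The difference $S_k-S_{k-1}$ is a sum of $2^{k-1}$ terms. Each is an increment of $w$ over a time $r_k$, multiplied by the integral of $\nabla z$ over a time $r_k$. By \eqref{eq:mu3},
\[
\sum_{k\ge1}\norm{S_k-S_{k-1}}\lesssim\sum_{k\ge1}\frac r{r_k}\cdot\kappa r_k^\alpha\cdot Q\sqrt{r_k}\,\mu(r_k)\lesssim\kappa Q\sqrt r\,\mu(r).
\]
This proves \eqref{eq:claim}.

Lemma~\ref{lem:frozen} now gives $Q\lesssim1+\kappa Q$. For $\kappa=e^{-CM}$ with $C$ large, it follows that $Q\lesssim1$. Since $\tilde f-f=wz+(w-1)f$, we get $\norm{\tilde f_1-f_1}\lesssim\mu(1)+\eps\lesssim\eps^\theta$.

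\paragraph{Case (S$'$).}
Put $z=\tilde f-f$, and let $D=\nabla^*\nabla$ with Dirichlet boundary conditions. Then
\begin{equation}\label{eq:duhamel}
z_t=\int_0^te^{-rD}\nabla^*\Psi_{t-r}\,\dd r,\qquad\Psi=cz+z\nabla U+f\nabla U.
\end{equation}
Let $Q$ be the least constant such that, for all $t\in[0,1]$ and $r\in(0,1]$,
\[
\norm{z_t}\le Q\mu(1),\qquad\min_{\phi\in H_0^1}\big(\norm{z_t-\phi}+\sqrt r\,\norm{\nabla\phi}\big)\le Q\mu(r).
\]
Taking $\phi=z_t$ shows that $Q$ is finite. We claim that for each $t$ and each $r\in(0,1]$, there is a decomposition
\begin{equation}\label{eq:flux}
\Psi_t=\nabla A+J,\qquad A\in H_0^1,\qquad\norm A+\sqrt r\,\norm J\lesssim(1+\kappa Q)\mu(r).
\end{equation}
We omit $t$ from the notation, and treat the three terms of $\Psi$ in turn. The term $cz$ goes into $J$, by \eqref{eq:mu1}.

Dividing a segment into pieces of length at most $\sqrt r$, condition (S$'$) gives $|U(x)-U(x')|\le\kappa r^\alpha(1+|x-x'|/\sqrt r)$ on $\Omega$. So the function $U^r(x)=\inf_{x'\in\Omega}\{U(x')+\kappa r^{\alpha-1/2}|x-x'|\}$ satisfies
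\[
|U-U^r|\le\kappa r^\alpha,\qquad|\nabla U^r|\le\kappa r^{\alpha-1/2}.
\]
The two identities
\[
f\nabla U=\nabla(fU)-U\nabla f=\nabla\big(f(U-U^r)\big)+f\nabla U^r-(U-U^r)\nabla f
\]
give decompositions of $f\nabla U$ of size $\lesssim\eps$ and $\lesssim r^\alpha$. By \eqref{eq:mu1}, the better of the two has size $\lesssim\mu(r)$.

For $z\nabla U$, let $r_k=2^{-k}r$ and $U_k=U^{r_{k+1}}-U^{r_k}$. Only finitely many $U_k$ are nonzero, since $U$ is Lipschitz and so $U^{r_k}=U$ for large $k$. Let $\phi_k$ attain the minimum in the definition of $Q$ at scale $r_k$. Then $\norm{\phi_k}\le2Q\mu(1)$, and
\[
z\nabla U=\nabla\Big(\sum_{k\ge0}U_k\phi_k\Big)+z\nabla U^r+\sum_{k\ge0}\big((z-\phi_k)\nabla U_k-U_k\nabla\phi_k\big).
\]
The first sum lies in $H_0^1$ and has norm $\lesssim\kappa Q\mu(1)r^\alpha\lesssim\kappa Q\mu(r)$. By \eqref{eq:mu1} and \eqref{eq:mu3}, the other terms have norm
\[
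\lesssim\kappa Q\Big(\mu(1)r^{\alpha-1/2}+\sum_{k\ge0}r_k^{\alpha-1/2}\mu(r_k)\Big)\lesssim\kappa Q\,\frac{\mu(r)}{\sqrt r}.
\]
This proves \eqref{eq:flux}.

We have $e^{-rD}\nabla^*\Psi=De^{-rD}A+e^{-rD}\nabla^*J$, and $\norm{D^{-1/2}\nabla^*}\le1$. So the spectral theorem gives
\[
\norm{e^{-rD}\nabla^*\Psi}\lesssim(1+\kappa Q)\frac{\mu(r)}r,\qquad\norm{\nabla e^{-rD}\nabla^*\Psi}\lesssim(1+\kappa Q)\frac{\mu(r)}{r^{3/2}}.
\]
Given $r_0\in(0,1]$, let $\phi$ be the part of the integral \eqref{eq:duhamel} over $r>r_0$. By \eqref{eq:mu2},
\[
\norm{z_t-\phi}+\sqrt{r_0}\,\norm{\nabla\phi}\lesssim(1+\kappa Q)\mu(r_0).
\]
The case $r_0=1$ bounds $\norm{z_t}$. Hence $Q\lesssim1+\kappa Q$, so $Q\lesssim1$ and $\norm{z_1}\lesssim\mu(1)\lesssim\eps^\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:wave}}

For a smooth periodic function $A$, we have $(\partial_t+\Delta)A(\xi_j)=n^2(A''-\omega_jA')(\xi_j)$. The function $A_j(\xi)=\frac12(\cos\xi+\omega_j\sin\xi)$ solves $A_j''-\omega_jA_j'=-\cos\xi$. The product $A_j'(\xi)\cos\xi$ has mean $\omega_j/4$. So there is a smooth periodic $\tilde A_j$ with
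\[
\tilde A_j''-\omega_j\tilde A_j'=\omega_j/4-A_j'\cos\xi.
\]
Define the compactly supported correctors
\[
F_1=\frac an\sum_j\chi_j\,\partial_{i_j}F\,A_j(\xi_j),\qquad F_2=\frac\nu{n^2}\sum_j\chi_j^2\,\partial_{i_j}F\,\tilde A_j(\xi_j).
\]
On the supports of the cutoffs, $b$ and all derivatives of $F$ are bounded. Using $\nu/n=a^2\le a$ and $\nu\le1$, we find, uniformly in $(t,x)$,
\begin{align*}
\cG F_1+\nabla U\cdot\nabla F&=O(a),\\
\nabla U\cdot\nabla F_1&=\nu\sum_j\chi_j^2\,\partial_{i_j}F\,A_j'(\xi_j)\cos\xi_j+O(a),\\
\cG F_2&=\nu\sum_j\chi_j^2\,\partial_{i_j}F\,\big(\omega_j/4-A_j'(\xi_j)\cos\xi_j\big)+O(a),\\
\nabla U\cdot\nabla F_2&=O(a).
\end{align*}
In the second line there are no leading cross terms, because two different waves have orthogonal directions or disjoint supports. Adding the four lines gives
\[
(\cG+\nabla U\cdot\nabla)(F+F_1+F_2)=\cG F+\nu V\cdot\nabla F+O(a).
\]
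Apply It\^o's formula to the bounded function $F+F_1+F_2$. The correctors vanish at $t=0$ and at $t=T_\delta$, which proves the lemma. \qed

\end{document}
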